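\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigOh}{\mathcal{O}}
\newcommand{\nenemy}[1]{\mathrm{ne}(#1)}
\newcommand{\dne}[1]{\mathsf{d}_{\mathrm{ne}}(#1)}

\title{A pigeonhole proof of the size guarantee\\ for Relaxed Selective Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}~
Nearest-neighbor condensation asks for a small part of a training set that still
classifies the whole set correctly. Flores-Velazco and Mount showed that their
algorithm RSS keeps $\bigOh(\kappa\,c^{d-1})$ points of a training set in $\R^d$,
where $\kappa$ counts the nearest-enemy points and $c$ is a constant. Their proof
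reduces the claim, through an estimate on angles, to a packing bound on the sphere.
We give a direct pigeonhole proof that needs neither step. It consists of one rounding
and one inequality, and gives the explicit bound $2\kappa\cdot 8^{d-1}$.

\section{Introduction}

A \emph{training set} is a set $P\subset\R^d$ of $n$ points, divided into two or more
\emph{classes}. The \emph{nearest-neighbor rule} assigns to a query the class of the
training point closest to it in the Euclidean norm. Storing and searching all of $P$
is costly, and the purpose of \emph{condensation} is to discard most of it.

Flores-Velazco and Mount~\cite{FM19} gave one of the first size guarantees for a
practical condensation algorithm, the \emph{Relaxed Selective Subset} (RSS). In this
paper we prove their guarantee by counting alone.

\subsection{Preliminaries}

Two points of $P$ are \emph{enemies} if their classes differ. For each $p\in P$, fix a
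\emph{nearest enemy} (NE) $\nenemy{p}$, breaking ties in any way, and write
$\dne{p}=\|p-\nenemy{p}\|>0$. The \emph{NE ball} of $p$ is the open ball of radius
$\dne{p}$ around $p$. We set $\kappa=|\{\nenemy{p}:p\in P\}|$. Nothing is assumed about
general position, the number of classes, or the dimension $d\ge1$.

\subsection{Related work}

Hart~\cite{Hart} called $R\subseteq P$ \emph{consistent} if the nearest-neighbor rule
over $R$ gives every point of $P$ its own class. A stronger requirement, due to Ritter
et al.~\cite{Ritter}, is that $R$ be \emph{selective}, meaning that it meets every NE
ball.

RSS finds a selective subset, and the main theorem of~\cite{FM19} bounds its size by
$\bigOh(\kappa\,c^{d-1})$ for a constant $c$. This is how the result appears in the
summary table of that paper and in its sequel~\cite{FM20}. Theorem~3 of the arXiv
version prints $c=3/\pi$. That value is less than $1$ and cannot hold uniformly in $d$
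(see Section~\ref{sec:constant}), while for fixed $d$ both forms say
$\bigOh(\kappa)$. Later bounds for related algorithms~\cite{F20,FM20} also rest on
packing arguments.

The geometry behind the theorem is classical. Directions at pairwise angles of at least
$\pi/3$ number at most the kissing number $\tau_d$, and a comparison of volumes gives
$\tau_d<3^d$ \cite{Hadwiger,Swanepoel}. Degrees in nearest-neighbor graphs are bounded
in the same way~\cite{EPY}. Dually, Stone~\cite{Stone} and Yao~\cite{Yao} cover space
by narrow cones and consider the closest points in each cone.

Our proof borrows from several places. Charging a point to its nearest enemy comes
from~\cite{FM19}, and allowing one point per class of directions is the idea of Stone
and Yao. Describing a direction by signs and by integers with a fixed sum is the
principle of Fischer's pyramid vector quantizer~\cite{Fischer}, which Duda~\cite{Duda}
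applies to powers of the coordinates. The same kind of rounding is used by Xue, Lian and
Zhang~\cite{XLZ} to cover a simplex with smaller copies of itself.

\subsection{Our contributions}

We observe that if the \emph{squared} coordinates are rounded \emph{down}, then the
test by which RSS rejects a point can be verified by adding up one inequality per
coordinate. We are not aware of this argument in earlier work. It proves the theorem
of~\cite{FM19} for all training sets and all dimensions, with an absolute constant
$c$, and uses no angles, no triangle inequality, no volumes and no cited result. The
gain is in simplicity, and not in the value of $c$, as the following comparison shows.

\begin{center}
\begin{tabular}{||l|l|c||}
\hline
Proof & Ingredients & Selection size\\ \hline\hline
\cite{FM19}, with the packing step filled in
  & angles, projection, packing, volume & $\le\kappa\cdot3^d$\\ \hline
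Theorem~\ref{thm:main} & rounding, pigeonhole & $\le2\kappa\cdot8^{d-1}$\\ \hline
\end{tabular}
\end{center}

\section{Results on the size of RSS}

Algorithm~\ref{alg:rss} recalls RSS. Once a point has been examined, its NE ball
contains a selected point, so the output is selective. The algorithm evaluates
$\bigOh(n^2)$ distances.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A training set $P$}
\KwOut{A selective subset $R\subseteq P$}
$R\gets\varnothing$\;
\ForEach{$q\in P$, by nondecreasing $\dne{q}$, with ties in any order}{
  \If{no point of $R$ lies in the NE ball of $q$}{
    $R\gets R\cup\{q\}$\;
  }
}
\KwRet{$R$}
\caption{Relaxed Selective Subset~\cite{FM19}}
\label{alg:rss}
\end{algorithm}

\subsection{The known approach}

For comparison, here is the argument of~\cite{FM19}, completed by the shortest packing
bound we know. Suppose that two selected points $p,q$ have the same nearest enemy $e$.
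Then $pq$ is a longest side of the triangle $epq$. The angle at $e$ is therefore a
largest angle, and so is at least $\pi/3$. Hence the unit vectors from $e$ toward the
selected points charged to $e$ are at pairwise distances at least $1$. The open balls of
radius $1/2$ around these vectors are disjoint and lie in a ball of radius $3/2$. By the
additivity and scaling of volume, there are at most $3^d$ of them.

Thus the selection rule is translated into angles, the angles into a packing, and the
packing into volumes. The next proof works with the selection rule itself.

\subsection{A simpler approach}

\begin{theorem}\label{thm:main}
On any training set in $\R^d$, RSS selects at most
$\kappa\,2^d\binom{2d-1}{d}\le 2\kappa\cdot8^{d-1}$ points.
\end{theorem}

\begin{proof}
For each $p\in P$, put $x=p-\nenemy{p}$ and fix integers $m_1,\dots,m_d$ with
\[
  0\le m_i\le(2d-1)\,\frac{x_i^2}{\|x\|^2}
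  \qquad\text{and}\qquad m_1+\dots+m_d=d .
\]
They exist because the $d$ upper bounds sum to $2d-1$, so their integer parts sum to
more than $d-1$. The \emph{signature} of $p$ consists of these integers and the signs
of $x_1,\dots,x_d$, with zero counted as positive. By stars and bars, there are at most
$2^d\binom{2d-1}{d}\le2^d\,4^{d-1}$ signatures.

Let $p$ and $q$ have the same nearest enemy $e$ and the same signature, with
$\dne{p}\le\dne{q}$. The vectors $x=p-e$ and $y=q-e$ have the same signs and satisfy
$\|x\|\le\|y\|$. Therefore
\[
  x\cdot y\;\ge\;\sum_{i=1}^d\min(x_i^2,y_i^2)
  \;\ge\;\sum_{i=1}^d\frac{m_i}{2d-1}\,\|x\|^2
  \;>\;\frac{\|x\|^2}{2}.
\]
This says that $\|y-x\|^2<\|y\|^2$, that is, $p$ lies in the NE ball of $q$. So once
RSS selects a point, it rejects every later point with the same nearest enemy and the
same signature.
\end{proof}

For example, in the plane the signature records a quadrant and one of the pairs
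$(2,0)$, $(1,1)$, $(0,2)$. Since signatures are explicit, the proof also yields a
selection rule that needs no search among the points already chosen.

\begin{corollary}
Given the nearest enemy of every point, a selective subset of at most
$2\kappa\cdot8^{d-1}$ points can be found in $\bigOh(dn)$ time, with unit-cost
arithmetic.
\end{corollary}

\begin{proof}
Group the points by nearest enemy and signature, and keep a point of smallest NE
distance from each group. By the proof of Theorem~\ref{thm:main}, it lies in the NE
ball of every member of its group. A signature is found in $\bigOh(d)$ steps: start
from zero, raise $m_1,m_2,\dots$ in turn as far as allowed, and stop when the sum is
$d$. With the $m_i$ in unary it occupies $\bigOh(d)$ bits. A radix sort on these bits
and on the index of the nearest enemy forms the groups in $\bigOh(dn)$ time.
\end{proof}

\subsection{What about the constant?}\label{sec:constant}

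It remains to justify our reading of the theorem. The following example rules out
every base $c<2/\sqrt3$, and in particular both $3/\pi$ and $\pi/3$. It combines the
arrangement of~\cite[Theorem~4]{FM19} with the classical greedy lower bound for the
kissing number~\cite{Wyner}, where caps are estimated by enclosing balls as
in~\cite{Ball}. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $d$, there is a two-class training set in $\R^d$ with $\kappa=2$ on which RSS
selects more than $(2/\sqrt3)^d$ points.
\end{theorem}

\begin{proof}
Let $U$ be a maximal set of unit vectors at pairwise distances greater than $1$. It is
finite by compactness. By maximality, for every $z$ with $\|z\|\le1$ there is $u\in U$
with $z\cdot u\ge\|z\|/2$, and then
\[
  \|z-u/2\|^2\le\|z\|^2-\|z\|/2+1/4\le3/4 .
\]
Thus $|U|$ closed balls of radius $\sqrt3/2$ cover the unit ball, and comparing volumes
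gives $|U|\ge(2/\sqrt3)^d$.

Color $U$ blue and the origin red. Move one blue point slightly toward the origin,
keeping all distances between blue points greater than $1$. This point and the origin
are now the only nearest enemies, so $\kappa=2$. No NE ball contains a training point
other than its center, so RSS selects all $|U|+1$ points.
\end{proof}

\section{Open problems}

We close with two questions about the base of the exponential.
\begin{itemize}
\item Can an equally short counting argument reach the base $3$ given by volumes?
\item How fast does the worst-case number of selected points per nearest enemy grow
with $d$? It is at least $\frac12(2/\sqrt3)^d$ by Theorem~\ref{thm:lower}, and at most
$\tau_d\le2^{0.401d+o(d)}$ by the angle estimate of~\cite{FM19} and the bound of
Kabatiansky and Levenshtein~\cite{KL}.
\end{itemize}

\end{document}
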